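# A Short Proof of Event-triggered Consensus for Multi-agent Systems with a Directed Spanning Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Yi, Lu and Chen (2014). It concerns single integrators on a fixed weighted digraph with a spanning tree, under any one of three distributed event-triggered principles. The states converge exponentially to a weighted average of the initial states of the roots. As in the original theorem, the trigger times are assumed to tend to infinity for the first principle, and Zeno behaviour is excluded for the other two. One inequality for a single agent, summed with suitable weights, proves convergence for all three principles. No eigenvalue estimate or induction over strongly connected components is needed.

## 1 Introduction

In the consensus problem, agents that hear only from their neighbours try to approach a common value; see Olfati-Saber and Murray (2004). Event-triggered control (Tabuada, 2007) replaces continuous feedback by updates made when an error reaches a threshold. For undirected networks, Dimarogonas et al. (2012) used thresholds that depend on current states, Seyboth et al. (2013) thresholds that depend on time, and Garcia et al. (2013) thresholds that depend on broadcast states. Nowzari and Cortés (2014, 2016) added a rebroadcast rule that prevents Zeno behaviour, and treated strongly connected balanced digraphs. Nowzari et al. (2019) survey the subject.

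Yi, Lu and Chen (2014, Theorem 4) proved consensus for thresholds of all three kinds on any digraph with a spanning tree, assuming for the first kind that the trigger times diverge. They begin with three Lyapunov computations for strongly connected graphs. They then put the Laplacian in block triangular form, attach an auxiliary Laplacian to each block, and estimate the coupling between blocks. This last step is written out for two blocks and the first principle.

The closest later treatments of reducible graphs that we know, by Liu et al. (2018) for sampled data and by Yi et al. (2019) for nonlinear outputs, use the same decomposition. They too write out the case of two blocks.

This paper proves the whole theorem of Yi, Lu and Chen (Theorem 2 below), with three simplifications: (i) one inequality, valid at each agent of any digraph, replaces the separate Lyapunov computations; (ii) one weighted sum of these inequalities handles any number of components, so there are no coupling terms between blocks to estimate; (iii) Zeno behaviour under the third principle is excluded by counting how often an agent can be the first to trigger, in place of an induction over sets of synchronized agents. No outside result on consensus or nonnegative matrices is used. Borrowed ideas are credited in Remarks 1 and 2.

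We write $\mathbf 1$ for the all-ones vector. Inequalities between vectors are meant entry by entry.

## 2 Preliminaries and problem formulation

Let $\mathcal G$ be a digraph on the agents $\mathcal I=\{1,\dots,m\}$, $m\ge2$, with weights $a_{ij}\ge0$ and $a_{ii}=0$. If $a_{ij}>0$, there is a link from $j$ to $i$, and $j$ is an in-neighbour of $i$. For $z\in\mathbb R^m$, put

$$
d_i=\sum_j a_{ij},\qquad (Lz)_i=\sum_j a_{ij}(z_j-z_i),\qquad q_i(z)=\sum_j a_{ij}(z_j-z_i)^2 .
$$

Thus $L$ is the Laplacian and $d_i=|L_{ii}|$.

A *root* is an agent with a directed path to every other agent. We assume throughout that $\mathcal G$ has a spanning tree, that is, the set $\mathcal R$ of roots is nonempty. An in-neighbour of a root is a root. Hence no link enters $\mathcal R$ from outside, and $\mathcal R$ is strongly connected. Fix a root $r$.

**Lemma 1.**

*(i) There is a vector $\xi$, positive on $\mathcal R$ and zero elsewhere, with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$.*

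*(ii) There is a vector $\eta>0$ such that $\eta^\top Lf\le f_r$ for every vector $f\ge0$.*

**Proof.** We first recall why the Laplacian of a strongly connected graph has a positive left null vector. It annihilates $\mathbf 1$, so it has a left null vector $z\ne0$, which means $d_jz_j=\sum_i z_ia_{ij}$. Hence $d_j|z_j|\le\sum_i|z_i|a_{ij}$. The two sides have the same sum over $j$, so equality holds for every $j$. Therefore $(|z_j|)_j$ is a left null vector too. Its positivity passes from an agent to each in-neighbour, and so to all agents.

For (i), apply this fact to $\mathcal R$, normalize, and extend by zero.

For (ii), add $1$ to $a_{rj}$ for every $j\ne r$. The new graph is strongly connected. Let $\eta$ be a positive left null vector of its Laplacian $L'$, scaled so that $\eta_r=1/m$. For $f\ge0$,

$$
0=\eta^\top L'f=\eta^\top Lf+\frac1m\sum_j(f_j-f_r)\ \ge\ \eta^\top Lf-f_r .\qquad\blacksquare
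$$

Agent $i$ has a real state $x_i(t)$. It sends this state to its out-neighbours at its *trigger times* $0=t^i_1\le t^i_2\le\cdots$. If it has a last trigger, all later terms of the sequence are $\infty$. With $\hat x_i(t)=x_i(t^i_k)$ for $t^i_k\le t<t^i_{k+1}$, the system and its error are

$$
\dot x=L\hat x,\qquad e=\hat x-x. \tag{1}
$$

If $d_i=0$, then $x_i$ is constant and $e_i=0$.

Messages arrive without delay, so one trigger may provoke others at the same instant. As usual, these occur in causal order: the first trigger at an instant is not a reaction to a message sent at that instant.

The trajectory is built from one trigger to the next on $[0,T^*)$. Here $T^*$ is the first time at which the triggers of some agent accumulate, and $T^*=\infty$ if there is no such time. To exclude *Zeno behaviour* is to show that $T^*=\infty$.

Since $\xi^\top L=0$, the number $\bar x=\xi^\top x(t)$ does not depend on $t$. It will be the consensus value.

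## 3 Event-triggered principles

For convergence we need only one consequence of the principles, which are stated before Theorem 2. Each of them guarantees that, between trigger times,

$$
4d_ie_i^2\le\gamma\, q_i(y)+h\quad\text{for all } i,\qquad h(t)=h_0\exp(-\beta t). \tag{2}
$$

Here $0\le\gamma<1$, $h_0\ge0$ and $\beta>0$ are constants, and either $y=x$ throughout or $y=\hat x$ throughout.

Subtracting a constant from all states changes neither (1) nor (2). In the computations we therefore take $\bar x=0$. Our Lyapunov function is

$$
V=\sum_i w_ix_i^2,\qquad w=\eta+N\xi,
$$

where $N>0$ will be chosen later. We differentiate one term at a time. Expanding the squares shows that

$$
\frac{d}{dt}x_i^2=\sum_j a_{ij}\,2x_i(\hat x_j-\hat x_i)
=\sum_j a_{ij}\Big[\hat x_j^2-\hat x_i^2+e_i^2-(\hat x_j-x_i)^2\Big]. \tag{3}
$$

Apply $-u^2\le v^2-\frac12(u-v)^2$ with $u=\hat x_j-x_i$, first with $v=e_j$ and then with $v=e_i$:

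$$
-(\hat x_j-x_i)^2\le e_j^2-\tfrac12(x_j-x_i)^2,\qquad
-(\hat x_j-x_i)^2\le e_i^2-\tfrac12(\hat x_j-\hat x_i)^2 .
$$

If $y=x$, use the first bound and set $f_i=\hat x_i^2+e_i^2$. If $y=\hat x$, use the second and set $f_i=\hat x_i^2$. In both cases $f\ge0$, and the bracket in (3) is at most

$$
f_j-f_i+2e_i^2-\tfrac12(y_j-y_i)^2 .
$$

With $\kappa=(1-\gamma)/2>0$, condition (2) now gives

$$
\frac{d}{dt}x_i^2\le (Lf)_i-\kappa\, q_i(y)+\frac h2 . \tag{4}
$$

By Lemma 1, the terms $(Lf)_i$ contribute at most $f_r$ to $\dot V$, whatever the value of $N$. The next lemma bounds both $f_r$ and $V$. Let $a$ be the smallest positive link weight, and put

$$
C=\frac{8m^2}{a},\qquad Q_{\mathcal S}=\sum_{i\in\mathcal S}q_i(y).
$$

**Lemma 2.** *Suppose that (2) holds and $\bar x=0$. If $\mathcal S=\mathcal R$ or $\mathcal S=\mathcal I$, then*

$$
x_i^2+f_i\le C\,(Q_{\mathcal S}+h)\qquad\text{for all } i\in\mathcal S .
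$$

**Proof.** Put $\sigma=\sqrt{(Q_{\mathcal S}+h)/a}$. For $i\in\mathcal S$ we have $|e_i|\le\sigma/2$: either $d_i\ge a$ and (2) applies, or $d_i=0$ and $e_i=0$. Across any link within $\mathcal S$ we have $|y_j-y_i|\le\sigma$, and hence $|x_j-x_i|\le2\sigma$.

Each root reaches each $i\in\mathcal S$ through at most $m-1$ such links. Since $\xi^\top x=0$,

$$
|x_i|=\Big|\sum_{j\in\mathcal R}\xi_j(x_i-x_j)\Big|\le2(m-1)\sigma .
$$

Thus $x_i^2+f_i\le2(|x_i|+|e_i|)^2\le8m^2\sigma^2$. $\blacksquare$

**Theorem 1.** *Suppose that $\mathcal G$ has a spanning tree and that a trajectory of (1) satisfies (2). Then there are constants $B,\mu>0$ such that*

$$
(x_i(t)-\bar x)^2\le B\exp(-\mu t)\qquad\text{for all } i\in\mathcal I \text{ and } 0\le t<T^* .
$$

**Proof.** Take $\bar x=0$. Choose $N$ so that $\kappa N\xi_i\ge C$ for all $i\in\mathcal R$. Put $W=\sum_iw_i$ and $c=\kappa\min_i\eta_i>0$. Multiply (4) by $w_i$ and sum over $i$. Since $w^\top Lf=\eta^\top Lf\le f_r$,

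$$
\dot V\le f_r-CQ_{\mathcal R}-c\,Q_{\mathcal I}+\frac W2h .
$$

The two cases of Lemma 2 give $f_r\le C(Q_{\mathcal R}+h)$ and $V\le CW(Q_{\mathcal I}+h)$. Hence, between trigger times,

$$
\dot V\le-\frac{c}{CW}\,V+b\,h,\qquad b=C+c+\frac W2 .
$$

Let $\mu=\min\{c/(CW),\,\beta/2\}$. The function $\exp(\mu t)V(t)$ is continuous and piecewise smooth on $[0,T^*)$, with derivative at most $bh_0\exp(-\beta t/2)$. Integration gives

$$
V(t)\le\big(V(0)+2bh_0/\beta\big)\exp(-\mu t).
$$

Every $w_i$ is positive, so the claim follows. $\blacksquare$

**Remark 1.** Several ingredients have earlier sources.

- Weighting squares by a left null vector is standard; see Lu and Chen (2006).
- The use of Young's inequality on each link follows Nowzari and Cortés (2016) and Yi, Lu and Chen (2014). For $e=0$, (3) is the classical *carré du champ* identity of a Markov generator.
- The vector $\eta$ is a version of the M-matrix weights used in leader-following problems; see Zhang et al. (2015). Its construction above is the familiar device of restarting a Markov chain at a fixed state.
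- Yi et al. (2019) also give the root component a large weight, for time-dependent thresholds. Liu et al. (2018, Lemma 2) use a path estimate on that component.

The saving here comes from (4). Everything that involves the neighbours' errors is collected in $Lf$ with $f\ge0$ before the weights are chosen, and Lemma 1(ii) then deals with all components together.

We now state the three principles of Yi, Lu and Chen, with denominators cleared. Agent $i$ chooses $\gamma_i\in(0,1)$, $\phi_i>0$, $\alpha_i>0$, and $\varepsilon_i>0$ with $2d_i\varepsilon_i<\sqrt{\gamma_i}$. Given $t^i_k$, write $e_i(t)=x_i(t^i_k)-x_i(t)$. The time $t^i_{k+1}$ is the supremum of those $\tau\ge t^i_k$ for which the relevant condition below holds on $[t^i_k,\tau]$.

* **(P1)** $\;4d_ie_i(t)^2\le\gamma_i\,q_i(x(t))$.
* **(P2)** $\;|e_i(t)|\le\phi_i\exp(-\alpha_it)$.
* **(P3)** $\;4d_ie_i(t)^2\le\gamma_i\,q_i(\hat x(t))$. Under this principle the agent also triggers at once if it receives a message during $(t^i_k,\,t^i_k+\varepsilon_i)$.

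**Theorem 2** (Yi, Lu and Chen, 2014, Theorem 4)**.** *Suppose that $\mathcal G$ has a spanning tree and that all agents follow the same principle.*

*(i) Under (P1), assume that $\lim_{k\to\infty}t^i_k=\infty$ for every $i$. Then (1) reaches consensus exponentially. Moreover, $t^i_k<t^i_{k+1}<\infty$ at every trigger with $x_i(t^i_k)\ne\bar x$.*

*(ii) Under (P2) or (P3), there is no Zeno behaviour, and (1) reaches consensus exponentially.*

*In both cases, $\lim_{t\to\infty}x_i(t)=\bar x=\sum_{j\in\mathcal R}\xi_jx_j(0)$ for every $i$.*

**Proof.** Principles (P1) and (P3) give (2) with $\gamma=\max_i\gamma_i$ and $h_0=0$, for $y=x$ and $y=\hat x$ respectively. Principle (P2) gives (2) with $y=x$, $\gamma=0$, $h_0=\max_i4d_i\phi_i^2$ and $\beta=2\min_i\alpha_i$. So Theorem 1 yields exponential convergence to $\bar x$ whenever $T^*=\infty$. Only the assertions about trigger times remain.

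*Principle (P1).* Here $T^*=\infty$ by assumption. If $t^i_{k+1}=t^i_k<\infty$, the rule returns this same time at every later step, contrary to the assumption. If $t^i_k$ is a last trigger, then $\hat x_i(t)=x_i(t^i_k)$ for all later $t$. Lemma 2 then gives $(x_i(t^i_k)-\bar x)^2\le CQ_{\mathcal I}(t)\to0$, so $x_i(t^i_k)=\bar x$.

*Principle (P2).* On $[0,T^*)$, the vector $x$ is bounded by Theorem 1, and $e$ is bounded by (P2). Hence $|\dot x_i|\le M$ for some $M>0$. Suppose that $T^*<\infty$. Between consecutive triggers of agent $i$, its state moves by at least $\phi_i\exp(-\alpha_iT^*)$. These triggers are therefore at least $\phi_i\exp(-\alpha_iT^*)/M$ apart and cannot accumulate, a contradiction.

*Principle (P3).* Let agent $i$ trigger at time $s$. As long as the values it holds are unchanged, $(L\hat x)_i$ and $q_i(\hat x)$ are constant. The Cauchy–Schwarz inequality gives $(L\hat x)_i^2\le d_i\,q_i(\hat x)$. With these values, for $s\le t\le s+\varepsilon_i$,

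$$
4d_ie_i(t)^2=4d_i(t-s)^2(L\hat x)_i^2\le4d_i^2\varepsilon_i^2\,q_i(\hat x)\le\gamma_i\,q_i(\hat x). \tag{5}
$$

This is true whichever values arrive at time $s$, so the agent does not trigger twice at $s$. It also shows that, if the agent's next trigger falls in $(s,s+\varepsilon_i)$, a message must have arrived after $s$. The first such message makes the agent trigger immediately. That trigger is therefore a reaction to a message sent at the same instant.

Consequently, if agent $i$ is the *first* to trigger at an instant $t>0$, its previous trigger was at least $\varepsilon_i$ earlier. It can thus be first at no more than $T/\varepsilon_i$ instants of $(0,T]$. Every trigger instant has a first agent, so

$$
\#\{\text{trigger instants in }(0,T]\}\le T\sum_i\frac1{\varepsilon_i}.
$$

Each instant carries at most $m$ triggers. Hence $T^*=\infty$. $\blacksquare$

**Remark 2.** The speed bound used for (P2) is the usual argument for time-dependent thresholds; see Seyboth et al. (2013). Estimates of the form (5) appear in Nowzari and Cortés (2016) and in Yi, Lu and Chen (2014). Both papers continue by following a growing set of synchronized agents, and the count of first triggers replaces that step.

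## 4 Distributed self-triggered principles

If neither agent $i$ nor any of its in-neighbours triggers during $(s,t)$, then

$$
x_i(t)=x_i(s)+(t-s)\,(L\hat x(s))_i .
$$

Under (P2) or (P3), the agent can insert this formula in its condition, compute its next trigger time in advance, and recompute it whenever a message arrives. Under (P1) it can do the same if its in-neighbours report their states and velocities initially and at each change of velocity. This way of avoiding continuous monitoring is taken from Yi, Lu and Chen (2014, Section 4).

When both sides of the condition are evaluated along the predicted trajectories, the computed times are exactly those of (P1)–(P3). Theorem 2 then applies as it stands, including its assumption for (P1).

## 5 Examples

The weights can be computed by hand in small cases. Consider

$$
L=\begin{bmatrix}-1&1&0&0\\0&-1&1&0\\0&0&-1&1\\0&0&1&-1\end{bmatrix}.
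$$

The graph has three strongly connected components, and $\mathcal R=\{3,4\}$. For $r=4$, Lemma 1 gives

$$
\xi^\top=\tfrac12(0,0,1,1),\qquad \eta^\top=\tfrac14(1,2,4,1),\qquad \eta^\top L=\tfrac14(-1,-1,-1,3).
$$

Take (P1) with all $\gamma_i=1/2$, so that $\kappa=1/4$, and let $\bar x=0$. Then $x_3=-x_4$, $q_3(x)=q_4(x)=4x_4^2$ and $|e_4|\le|x_4|$. Hence

$$
f_4\le5x_4^2=5\kappa\sum_i\xi_iq_i(x),
$$

and $N=5$ already absorbs $f_4$. Summing (4) gives, between trigger times,

$$
\frac d{dt}\big(x_1^2+2x_2^2+14x_3^2+11x_4^2\big)\le-\tfrac14(x_1-x_2)^2-\tfrac12(x_2-x_3)^2-\tfrac54(x_3-x_4)^2 .
$$

The right side is negative definite on the subspace $x_3+x_4=0$. One function thus serves for all three components.

## 6 Conclusion

On a fixed digraph with a spanning tree, the three principles of Yi, Lu and Chen all lead to the single-agent inequality (4). Summing it with the weights $\eta+N\xi$ proves exponential consensus along every trajectory without Zeno behaviour. A speed bound excludes such behaviour for the second principle, and a count of first triggers excludes it for the third. For the first principle its absence remains a hypothesis, as in the original theorem.

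## References

Dimarogonas, D. V., Frazzoli, E., & Johansson, K. H. (2012). Distributed event-triggered control for multi-agent systems. *IEEE Trans. Autom. Control*, 57(5), 1291–1297.

Garcia, E., et al. (2013). Decentralised event-triggered cooperative control with limited communication. *International Journal of Control*, 86(9), 1479–1488.

Liu, K., Ji, Z., & Zhang, X. (2018). Event-triggered consensus of multi-agent systems under directed topology based on periodic sampled-data. arXiv:1812.09476.

Lu, W., & Chen, T. (2006). New approach to synchronization analysis of linearly coupled ordinary differential systems. *Physica D*, 213, 214–230.

Nowzari, C., & Cortés, J. (2014). Zeno-free, distributed event-triggered communication and control for multi-agent average consensus. *Proc. American Control Conference*, 2148–2153.

Nowzari, C., & Cortés, J. (2016). Distributed event-triggered coordination for average consensus on weight-balanced digraphs. *Automatica*, 68, 237–244. arXiv:1407.7921.

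Nowzari, C., Garcia, E., & Cortés, J. (2019). Event-triggered communication and control of networked systems for multi-agent consensus. *Automatica*, 105, 1–27. arXiv:1712.00429.

Olfati-Saber, R., & Murray, R. M. (2004). Consensus problems in networks of agents with switching topology and time-delays. *IEEE Trans. Autom. Control*, 49(9), 1520–1533.

Seyboth, G. S., Dimarogonas, D. V., & Johansson, K. H. (2013). Event-based broadcasting for multi-agent average consensus. *Automatica*, 49(1), 245–252.

Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Autom. Control*, 52(9), 1680–1685.

Yi, X., Lu, W., & Chen, T. (2014). Distributed event-triggered consensus for multi-agent systems with directed topologies. arXiv:1407.3075.

Yi, X., Zhang, S., Yang, T., Wu, J., & Johansson, K. H. (2019). Event-triggered control for consensus of multi-agent systems with nonlinear output and directed topologies. arXiv:1904.07022.

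Zhang, H., Li, Z., Qu, Z., & Lewis, F. L. (2015). On constructing Lyapunov functions for multi-agent systems. *Automatica*, 58, 39–42.
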